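# Which systems need separable parameters in block-iterative reconstruction?

Claude

*Autonomous unpublished manuscript*

***Abstract*— The block-iterative algorithms BI-SMART and BI-EMML solve a consistent nonnegative system $y=Px$ when their weights obey a step bound and are separable. We ask for which matrices separability can be dropped. Call $P$ graphical if, after proportional rows and columns are merged and the rest are rescaled, each connected piece is a zero-one matrix with at most two ones in every column, or at most two in every row. For graphical $P$, all positive weights obeying the step bound give $Px^k\to y$, and for almost every consistent $y$ the iterates converge geometrically. For every other $P$ and every positive image, there are overlapping blocks and such weights that make the image an exponentially unstable fixed point. Among matrices of full column rank, the graphical ones are exactly those for which convergence always survives without separability. We also show that, for any $P$, a small relative departure from given separable weights, within the step bound, preserves $Px^k\to y$. The margin is not explicit, but it is independent of the consistent data and of the starting vector.**

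***Index Terms*— block-iterative algorithms, ordered subsets, separability, unmatched backprojector, matrix scaling.**

## I. Introduction

Block-iterative versions of the *expectation maximization maximum likelihood* (EMML) method and of the *simultaneous multiplicative algebraic reconstruction technique* (SMART) give pixel $j$ a weight $\beta_{nj}$ when block $n$ is processed. Byrne [1] proved that both methods converge on consistent data under two restrictions. The first is a bound on the step. The second is *separability*, $\beta_{nj}=\gamma_j\delta_n$. Subset balance in [2], [3] and the parameter choices in [4], [5] are special cases of it. Separability is what makes a single weighted cross-entropy decrease under every block.

Which systems actually need it? We find that the exceptions are built from the incidence matrices of graphs and their transposes. They include reconstruction from row and column sums, the problem solved by matrix scaling [6]. There every entry of the table may be given its own step size in each direction. With a third direction of projection this is no longer safe. We then show that every system tolerates some departure from separability, by an amount that can be fixed before the data are seen.

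Non-separable weights are one kind of unmatched backprojector. For linear iterations, spectral conditions on a given projector-backprojector pair are studied in [7]–[9]. Müller, Hofbauer and Regensburger [10] determine when a mismatched exponential family contains exactly one solution, without considering an iteration. The closest work in method concerns chemical reaction networks that are stable for all rate parameters [11], [12]. From it we take the use of polyhedral norms and of products of rank-one modifications of the identity. The decrease of the $\ell_1$ residual is also known for ordinary matrix scaling [13]. To our knowledge, the classification and the global convergence theorems below are new. Norms alone do not give these theorems, because a pixel that approaches zero stops responding to the data.

Throughout, $P$ is a nonnegative $I\times J$ matrix with no zero row or column. The data $y$ are positive and *consistent*, that is, $y=Pz$ for some $z\ge0$. Starting vectors $x^0$ are positive, and $r^k=Px^k-y$. We call $y$ *nondegenerate* if it is not a linear combination of fewer than $\operatorname{rank}P$ columns. Almost every consistent $y$, for Lebesgue measure on the range of $P$, is nondegenerate. The blocks $B_1,\dots,B_N$ cover the rows and, as in [1], may overlap and satisfy $s_{nj}=\sum_{i\in B_n}P_{ij}>0$. We write

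$$KL(z,x)=\sum_j\Big(z_j\log\frac{z_j}{x_j}+x_j-z_j\Big).$$

The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. The algorithms and the main results

Let $t_i^k=y_i/(Px^k)_i$ and $n=k(\mathrm{mod}\,N)+1$. Given positive $\alpha_{ni}$ and $\beta_{nj}$, put $Q^k_{ij}=\beta_{nj}\alpha_{ni}P_{ij}$ for $i\in B_n$, and $Q^k_{ij}=0$ otherwise. The two iterations are

**BI-SMART:**
$$x_j^{k+1}=x_j^k\prod_i (t_i^k)^{Q^k_{ij}},\tag{2.1}$$

**BI-EMML:**
$$x_j^{k+1}=x_j^k\Big(1+\sum_i Q^k_{ij}(t_i^k-1)\Big).\tag{2.2}$$

We call the parameters *admissible* if they obey the step bound of [1],

$$\sum_i Q^k_{ij}\le1\quad\text{for all } j,k.\tag{2.3}$$

The multiplier of $x_j^k$ is then a geometric or an arithmetic mean of $1$ and the $t_i^k$. Our starting point is the following result.

*Theorem 2.1 ([1, Theorems 3.1 and 4.1]):* For admissible separable parameters, both algorithms converge to a nonnegative solution of $y=Px$.

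Row $i$ *meets* column $j$ if $P_{ij}>0$. This relation defines a bipartite graph. Keep one row from each family of proportional rows, and one column from each family of proportional columns. The submatrices given by the connected components of what remains are the *pieces* of $P$.

*Definition:* $P$ is *graphical* if each piece becomes, after multiplying its rows and columns by positive numbers, a zero-one matrix with at most two ones in every column or with at most two ones in every row.

Fitting any two margins of a table is a graphical problem. So is fitting all three two-way margins of a $2\times2\times2$ table, but not those of a $3\times2\times2$ table.

*Theorem 2.2:* For either algorithm the following are equivalent.

(a) $P$ is graphical.

(b) For all blocks, all admissible parameters and all consistent $y$, there is a $C$ such that $\|r^k\|\le C\|r^0\|$ for every $x^0$ and $k$.

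When they hold, $Px^k\to y$ in all these cases. If $P$ has rank $J$, they are also equivalent to

(c) For all blocks, all admissible parameters, all consistent $y$ and all $x^0$, the sequence $\{x^k\}$ converges to a solution.

This follows from Theorems 3.1 and 4.1. At the end of Section IV we show that (c) need not imply (a) without the rank assumption.

Our positive results allow the weights to vary with time. A *schedule* is a sequence of nonnegative matrices $Q^k$ satisfying (2.3) such that, for some $q>0$ and some $N$:

- each row of $Q^k$ is either zero or *active*, meaning that $Q^k_{ij}\ge q$ where $P_{ij}>0$ and $Q^k_{ij}=0$ elsewhere;
- each row is active at least once in any $N$ consecutive steps.

Admissible parameters give a schedule. The next theorem, proved in Section V, applies to every matrix.

*Theorem 2.3:* Fix $P$, the blocks, and admissible separable parameters with schedule $\bar Q^k$. There is an $\eta>0$ with the following property. For either algorithm, every schedule with $|Q^k_{ij}-\bar Q^k_{ij}|\le\eta\bar Q^k_{ij}$, every consistent $y$ and every $x^0$, we have $Px^k\to y$. If $y$ is nondegenerate, $\{x^k\}$ converges geometrically to a solution.

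No rank condition or positive solution is required, and the entries of $y$ may differ by any number of orders of magnitude. The case $N=1$ covers EMML and SMART with a slightly unmatched backprojector that has the correct zero pattern and satisfies (2.3).

When $y$ is degenerate and has several solutions, our theorems give convergence of $Px^k$ only. We make no claim about $x^k$ in that case.

## III. Convergence for graphical matrices

*Theorem 3.1:* Let $P$ be graphical. For either algorithm and any schedule, $r^k\to0$, and $\|r^k\|\le C\|r^0\|$ with $C$ depending only on $P$. If $y$ is nondegenerate, $\{x^k\}$ converges geometrically to a solution.

The first lemma holds for any $P$ and lets us treat the two algorithms together. Let $p$ be the least positive entry of $P$.

*Lemma 3.1:* For any schedule, $\{x^k\}$ is bounded and $t_i^k\asymp1$. Every BI-SMART sequence is a BI-EMML sequence for another schedule.

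*Proof:* If row $i$ meets column $j$, then $x_j^kt_i^k\le y_i/p$. A geometric mean is at most the corresponding arithmetic mean. So, with $s=\sum_iQ^k_{ij}$, both algorithms satisfy

$$x_j^{k+1}\le(1-s)x_j^k+s\max_i y_i/p.\tag{3.1}$$

Hence $\{x^k\}$ is bounded, and all $t^k_i$ and all multipliers are at least some $\theta\in(0,1)$.

Fix $i$ and let $T_k=\max(t_i^k,1)$. Then $T_{k+1}\le T_k/\theta$ at every step. When row $i$ is active, each of its pixels is multiplied by at least $\theta T_k^q$, so $T_{k+1}\le T_k^{1-q}/\theta$. Thus $T_{k+N}\le\theta^{-N}T_k^{1-q}$, and $T_k$ is bounded.

Now let $G$ be the multiplier in (2.1). Put $t_0=1$ and $Q_{0j}=1-s$. By the mean value theorem,

$$0=\sum_{i\ge0}Q_{ij}(\log t_i-\log G)=\sum_{i\ge0}\frac{Q_{ij}}{\xi_i}(t_i-G),\qquad \xi_i\asymp1.$$

So $G$ is the arithmetic mean of the $t_i$ with weights proportional to $Q_{ij}/\xi_i$. These weights define the new schedule. ∎

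It suffices, then, to study (2.2). Rescaling equations or unknowns leaves $t^k$ and $Q^k$ unchanged. Proportional rows have the same $t_i^k$, by consistency, and can be merged by adding their rows of $Q^k$. If two columns are equal, the sum of the two unknowns obeys (2.2) with a convex combination of the two columns of $Q^k$. Different pieces evolve independently. We may therefore assume that $P$ is a connected zero-one matrix of one of the two kinds in the definition.

Put

$$A^k_{ij}=Q^k_{ij}\,x_j^k/(Px^k)_i.\tag{3.2}$$

All row sums and column sums of $A^k$ are at most one, and $A_{ij}^k\asymp x_j^k$ when row $i$ is active and meets $j$. For any real $z$ with $Pz=y$, the error $e^k=x^k-z$ and the residual satisfy

$$e^{k+1}=e^k-(A^k)^TPe^k,\tag{3.3}$$

$$r^{k+1}=r^k-P(A^k)^Tr^k.\tag{3.4}$$

We shall take limits of shifted sequences. By a *run* we mean a schedule together with a bounded nonnegative solution of (2.2) for which every $(Px^k)_i$ is bounded away from zero. In a run $x_j^{k+1}\asymp x_j^k$, so each pixel is either always positive (*live*) or always zero (*dead*). Given a run and times $k_\nu\to\infty$, along a subsequence $(x^{k_\nu+k},Q^{k_\nu+k})$ converges for every $k$. The limit is again a run, which we call a *limit run*. Bounded solutions of (3.3) or (3.4) can be carried along in the same way.

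### At most two ones in each row

For a row $i$ meeting $j$, let $j(i)$ be its other pixel. Terms that refer to a missing pixel are omitted. Then (3.3) reads

$$e_j^{k+1}=\Big(1-\sum_iA^k_{ij}\Big)e_j^k-\sum_iA^k_{ij}e^k_{j(i)}.\tag{3.5}$$

So $\|e^k\|_\infty$ does not increase. Neither does the norm $\|r^k\|_*=\min\{\|v\|_\infty:Pv=r^k\}$, which gives the bound in Theorem 3.1.

*Lemma 3.2:* Let $A^k$ come from a run, and let $e^k$ solve (3.3) with $\|e^k\|_\infty=M>0$ for all $k$. Suppose that $(Pe^k)_i=0$ whenever row $i$ is active and meets a dead pixel $j$ with $|e_j^k|=M$. Then $Pe^k=0$ for all large $k$.

*Proof:* Let $E^k=\{j:|e_j^k|=M\}$ and take $j\in E^{k+1}$. We claim that $e_j^k=e_j^{k+1}$, and that $(Pe^k)_i=0$ for every active row $i$ meeting $j$. For dead $j$ this follows from (3.2) and the hypothesis.

If $j$ is live, (3.5) forces each such row to have a second pixel, with $e^k_{j(i)}=-e_j^{k+1}$. If $\sum_iA^k_{ij}<1$, it also forces $e_j^k=e_j^{k+1}$. If $\sum_iA_{ij}^k=1$, then (3.2) shows that these second pixels are dead, and the hypothesis gives $e_j^k=-e^k_{j(i)}=e_j^{k+1}$. This proves the claim.

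The sets $E^k$ therefore decrease and eventually equal a nonempty set $E$, on which $e^k$ no longer changes. Any row meeting $E$ is active at some later time. At that time it has zero residual, so its other pixel is in $E$. By connectedness $E$ contains every pixel, and every row has zero residual. ∎

Return to the original sequence. Fix a solution $z\ge0$, and let $M_k=\|x^k-z\|_\infty$ decrease to $M$. We may assume $M>0$. We shall construct a limit run that satisfies the hypothesis of the lemma.

A dead pixel with $|e_j|=M$ must belong to $F=\{j:z_j=M\}$. If row $i$ meets $j\in F$, then

$$r_i^k\le x_j^k+M_k-M.\tag{3.6}$$

For $\epsilon>0$ let $g(s)=\log\frac{s}{s+\epsilon}$, and write $r^\pm=\max(\pm r,0)$. The mean value theorem, (3.3) and (3.6) give, for $j\in F$,

$$g(x_j^{k+1})-g(x_j^k)\ge \frac{c\,\epsilon}{x_j^k+\epsilon}\sum_iQ^k_{ij}(r_i^k)^- -C(\epsilon+M_k-M),$$

with constants independent of $\epsilon$. Sum over $k$ and use $g<0$. It follows that

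$$h_\epsilon(k)=\sum_{j\in F}\frac{\epsilon}{x_j^k+\epsilon}\sum_iQ^k_{ij}(r_i^k)^-$$

has upper time average at most $C\epsilon$. Hence for each $\nu$ there is a $k_\nu\ge\nu$ with

$$\sum_{k,s=0}^{\nu}2^{s-k}\,h_{4^{-s}}(k_\nu+k)\le C,$$

where $C$ is independent of $\nu$.

In a limit run along these times, $h_{4^{-s}}(k)\le C2^{k-s}$ for all $k$ and $s$. Letting $s\to\infty$ shows that $r_i^k\ge0$ for every active row meeting a dead pixel of $F$. By (3.6), also $r^k_i\le0$ for these rows. Lemma 3.2 now applies, so the original sequence has a cluster point $\bar x$ with $P\bar x=y$. Since $\|x^k-\bar x\|_\infty$ does not increase, $x^k\to\bar x$.

### At most two ones in each column

Here (3.4) describes a transport of mass. Give the *signed row* $v=(i,\pm)$ the mass $\mu_v^k=(r_i^k)^\pm$. A pixel that meets two rows $i,i'$ *links* $(i,+)$ with $(i',-)$, and $(i,-)$ with $(i',+)$.

In step $k$, the signed row $v=(i,\pm)$ sends the amount $A^k_{ij}\mu_v^k$ along its link through pixel $j$, and keeps what it does not send. If $j$ meets no other row, that amount is lost. Afterwards opposite masses in the same row cancel, which is also a loss. The total loss in step $k$ is $\|r^k\|_1-\|r^{k+1}\|_1$. Thus $\|r^k\|_1$ does not increase, which gives the bound in Theorem 3.1, and the losses are summable.

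The next lemma shows that a residual that does not tend to zero settles into a fixed sign pattern. Its proof uses the idea of balanced flow across a cut, familiar from consensus theory [14].

*Lemma 3.3:* Let $A^k$ come from a run, and let $r^k$ solve (3.4) with $\|r^k\|_1\to\rho>0$. Then there are $\tau\in\{-1,0,1\}^I$, $b>0$ and $L$ such that

(i) $|r_i^k|-\tau_ir_i^k\to0$ for every $i$;

(ii) if $\tau_i\ne0$, every sufficiently late window of $L$ steps contains one at which row $i$ is active and $\tau_ir_i^k\ge b$.

*Proof:* Call a set $S$ of signed rows *persistent* if its mass $\mu^k(S)$ exceeds some fixed positive number at least once in every late window of some fixed length.

We first show that every $S$ is persistent or has $\mu^k(S)\to0$. If not, take a maximal $S$ with neither property. It is not the whole set, since $\rho>0$. For each $v\notin S$, the set $S\cup\{v\}$ is persistent by maximality. Until the row of $v$ is next active, the mass of $v$ decreases only through losses. Hence there are $b>0$ and $L$ such that, in any late window of $L$ steps throughout which $\mu^k(S)\le b$, each $v\notin S$ has mass at least $b$ at a step when its row is active.

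Let $\Gamma^k$ be the sum of $x_j^k$ over the links between $S$ and its complement. Then $\Gamma^{k+1}\asymp\Gamma^k$. During a window of the kind just described, the flow into $S$ is at least $c_1\sum\Gamma^k$, summed over the window. At any step, the flow along links out of $S$ is at most $C_1\Gamma^k\mu^k(S)$. Choose

$$0<\epsilon<\min\{b,\ c_1/(4C_1),\ \limsup_k\mu^k(S)\}.$$

Since $S$ is not persistent, there is a sequence of pairs $k_1<k_2$, with $k_1\to\infty$ and $k_2-k_1>L$, such that

$$\mu^{k_1}(S)>\epsilon,\qquad \mu^k(S)\le\epsilon\ \ (k_1<k\le k_2),\qquad \mu^{k_2}(S)\to0.$$

Cover the steps $k_1<k<k_2$ by windows of length $L$ inside that range, using each step at most twice. We obtain

$$\mu^{k_2}(S)\ge\mu^{k_1+1}(S)+\frac{c_1}{4}\sum_{k_1<k<k_2}\Gamma^k-o(1).$$

So $\mu^{k_1+1}(S)\to0$ and $\Gamma^{k_1}\asymp\Gamma^{k_1+1}\to0$. But then

$$\mu^{k_1}(S)\le\mu^{k_1+1}(S)+C\Gamma^{k_1}+o(1)\to0,$$

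a contradiction.

Next we show that $(i,+)$ and $(i,-)$ are not both persistent. Suppose they are, and pass to a limit run. There no mass is lost, and $r_i^k$ takes each sign infinitely often. Choose $k<k'$ with $r_i^k>0>r_i^{k'}$ and with $r_i=0$ at all times between.

Since nothing cancels, $(i,+)$ keeps no mass in step $k$. By (3.2), $Q^k_{ij}=1$ for every live pixel $j$ of row $i$. Each such pixel has a second row, because nothing is lost; call these rows the neighbors. By (2.3) no neighbor is active in step $k$. Each has negative residual at time $k+1$, and keeps that sign until it is next active.

For $r_i$ to be negative at time $k'$, some neighbor must be active with positive residual at time $k'-1$. That neighbor was therefore active with negative residual at a time $k''$ with $k<k''<k'-1$. This makes $r_i^{k''+1}>0$, contrary to the choice of $k$ and $k'$.

Put $\tau_i=\pm1$ if $(i,\pm)$ is persistent, and $\tau_i=0$ if neither is. Then (i) holds. Statement (ii) holds, with new $b$ and $L$, because an inactive row gives up mass only through losses. ∎

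Suppose that the original sequence had $\rho>0$. If $(P^T\tau)_j>0$, then one row meeting $j$ has $\tau_i=1$ and none has $\tau_i=-1$. By the lemma, the multiplier of $x_j$ is always at most $1+o(1)$, and is at most $1-c$ once in every late window. Hence $x_j^k\to0$. In the same way $(P^T\tau)_j<0$ would give $x_j^k\to\infty$, which Lemma 3.1 excludes. For a solution $z\ge0$ we conclude that

$$\rho=\lim_k\tau^Tr^k=\lim_k\sum_j(P^T\tau)_j(x_j^k-z_j)\le0.$$

This contradiction shows that $r^k\to0$.

### The rate for nondegenerate data

Let $\|\cdot\|$ denote $\|\cdot\|_*$ or $\|\cdot\|_1$, according to the kind of matrix. If the decay of $r^k$ is not geometric, there are $k_\nu\to\infty$ with $\|r^{k_\nu+\nu}\|/\|r^{k_\nu}\|\to1$. Divide the residuals by $\|r^{k_\nu}\|$ and pass to a limit run. In it, $x^k$ is a fixed solution $\bar x$, and (3.4) has a solution $\bar r^k$ in the range of $P$ with $\|\bar r^k\|=1$ for all $k$. By nondegeneracy, the live columns span the range of $P$.

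For the first kind of matrix, write $\bar r^0=Pe^0$ with $e^0$ zero on the dead pixels, and continue by (3.3). Then $Pe^k=\bar r^k$, and $e^k$ stays zero on the dead pixels. After passing to a further limit run, $\|e^k\|_\infty$ is a positive constant. Lemma 3.2 gives $\bar r^k=0$ for large $k$, a contradiction.

For the second kind, apply Lemma 3.3 to $\bar r^k$. If $\tau_i\ne0$, row $i$ sends at least a fixed amount through each of its live pixels infinitely often. Nothing is lost, so each such pixel has a second row $i'$, and $\tau_{i'}=-\tau_i$. Thus $\tau$ is orthogonal to all live columns, and $\tau^T\bar r^k=0$. This contradicts (i).

So $r^k\to0$ geometrically. In the original variables, Lemma 3.1 gives $\|x^{k+1}-x^k\|\le C\|r^k\|$, and Theorem 3.1 follows. ∎

## IV. Instability for all other matrices

*Theorem 4.1:* Suppose that $P$ is not graphical, $x^*>0$ and $y=Px^*$. There are blocks, each consisting of all the rows, and admissible parameters such that one pass of either algorithm has a derivative at $x^*$ with an eigenvalue of modulus greater than one. For these choices the bound in Theorem 2.2(b) fails. If $P$ has rank $J$, then $Px^k\not\to y$ for almost every $x^0$.

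For $P_{ij}>0$, define the *pivot* $(i,j)$ to be the projection

$$\Pi_{ij}v=v-\frac{(Pv)_i}{P_{ij}}\,\mathbf 1_j,\tag{4.1}$$

where $\mathbf 1_j$ is the $j$th unit vector. It makes $(Pv)_i$ zero by changing $v_j$ alone. Call $P$ *tame* if no product of pivots has spectral radius greater than one. The vectors supported on a set of columns are invariant under pivots in those columns, so submatrices of a tame matrix are tame.

We use the following consequence of the Berger–Wang theorem [15] and of the nondefectivity of irreducible families [16, Ch. 2]. Let a finite set of real matrices have no common invariant subspace other than zero and the whole space. If no product of them has spectral radius greater than one, then the set of all products is bounded.

*Lemma 4.1:* If $P$ is connected and tame, then for each $v$ the vectors $PGv$, with $G$ a product of pivots, form a bounded set.

*Proof:* Pivots fix $\ker P$ pointwise, so they act on $\mathbb R^J/\ker P$. Let $U$ be an invariant subspace that properly contains $\ker P$. If $v\in U$ and $(Pv)_i\ne0$, then (4.1) puts $\mathbf 1_j$ in $U$ for every $j$ meeting row $i$. Repeating the argument with these unit vectors, and using connectedness, gives $U=\mathbb R^J$. The quoted result therefore applies on the quotient. ∎

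*Lemma 4.2:* A tame matrix is graphical.

*Proof:* We may assume that $P$ is a single piece.

*Step 1: $P$ can be scaled to a zero-one matrix.* Take a chordless cycle in its graph, in which row $i_s$ meets columns $j_s$ and $j_{s+1}$, with indices mod $m$. In this submatrix the pivots $(i_1,j_2),\dots,(i_m,j_1)$, applied in that order, multiply $v_{j_1}$ by $(-1)^mg$, where

$$g=\prod_s P_{i_sj_s}/P_{i_sj_{s+1}}.$$

This holds whatever the other coordinates are, so $(-1)^mg$ is an eigenvalue. Going around the other way replaces $g$ by $1/g$. Hence $g=1$.

A cycle with a chord splits into two shorter cycles whose values of $g$ multiply, so $g=1$ on every cycle. If we scale the entries along a spanning tree to one, all nonzero entries therefore become one. The rows of the scaled matrix are distinct, and so are its columns.

*Step 2: There is no cycle of length four.* Suppose that rows $a,b$ both meet columns $l,l'$. Since the rows differ, some $v$ has $(Pv)_a-(Pv)_b=1$. After the pivot $(a,l)$ these two entries of $Pv$ are $0$ and $-1$. Each repetition of $(b,l'),(a,l)$ now adds $\mathbf 1_{l'}-\mathbf 1_l$ to $v$. This vector is not in $\ker P$, contrary to Lemma 4.1.

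*Step 3: A row and a column cannot both have three or more ones.* Otherwise, choose such a column $j_0$ and such a row $i$ at the least possible distance. Take a shortest path

$$j_0,\ i_1,\ j_1,\ \dots,\ i_m,\ j_m,\ i\qquad(m\ge0).$$

By minimality, its interior vertices have degree two. Choose rows $a,b$ off the path that meet $j_0$, and columns $l,l'$ off the path that meet $i$. By Step 2, the edges between $\{a,b\}$ and $\{l,l'\}$ form a matching.

We work in the subspace on which $(Pv)_{i_s}=0$ for $1\le s\le m$. Pivots in columns $l$ and $l'$ preserve it. Let $d=\sum_{s=0}^m(-1)^s\mathbf 1_{j_s}$.

The pivot $(a,j_0)$, followed by $(i_1,j_1),\dots,(i_m,j_m)$, adds to $v$ the multiple of $d$ that makes $(Pv)_a$ zero. Call this composite $(a,d)$, and define $(b,d)$ in the same way. The pivot $(i,j_m)$, followed by $(i_m,j_{m-1}),\dots,(i_1,j_0)$, does the same for row $i$; call it $(i,d)$. Thus $d$ behaves as a single column. After relabeling, the rows $a,b,i$ act on $d,\mathbf 1_l,\mathbf 1_{l'}$ by

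$$\begin{pmatrix}1&\mu&0\\1&0&\nu\\ \varepsilon&1&1\end{pmatrix},\qquad \varepsilon=(-1)^m,\quad(\mu,\nu)\in\{(0,0),(1,1),(1,0)\}.$$

If $(\mu,\nu)=(0,0)$, start from any $v$ with $(Pv)_a-(Pv)_b=1$. Apply $(i_1,j_1),\dots,(i_m,j_m)$ to enter the subspace, and then $(a,d),(i,l)$. The entries $a,b,i$ of $Pv$ are now $0,-1,0$. Each repetition of $(b,d),(i,l'),(a,d),(i,l)$ restores these values and adds $\varepsilon(\mathbf 1_l-\mathbf 1_{l'})$ to $v$. So $Pv$ is unbounded.

In the other cases take $v=ud+w\mathbf 1_l+w'\mathbf 1_{l'}$.

- If $(\mu,\nu)=(1,1)$, the sequence $(a,l),(b,l'),(i,d)$ multiplies $u$ by $2\varepsilon$.
- If $(\mu,\nu)=(1,0)$ and $\varepsilon=-1$, the sequence $(a,l),(i,l'),(b,d),(a,l),(i,d)$ multiplies $u$ by $2$.
- If $(\mu,\nu)=(1,0)$ and $\varepsilon=1$, take $w'=1$. Each repetition of $(a,l),(i,d)$ lowers $u=(Pv)_b$ by one.

Every case contradicts tameness or Lemma 4.1. ∎

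*Proof of Theorem 4.1:* The derivative at $x^*$ of either (2.1) or (2.2) is

$$\mathrm{Id}-\operatorname{diag}(x^*)\,Q^T\operatorname{diag}(y)^{-1}P.\tag{4.2}$$

Given a pivot $(i,j)$, use a block consisting of all rows. Give row $i$ the weight $\alpha=1$ and pixel $j$ the weight $\beta=1/(2P_{ij})$. Let all other $\alpha$ and $\beta$ in this block equal $\epsilon$. These parameters are admissible for small $\epsilon$. As $\epsilon\to0$, (4.2) tends to

$$(1-\lambda)\mathrm{Id}+\lambda\Pi_{ij},\qquad \lambda=P_{ij}x_j^*/(2y_i)\in(0,\tfrac12].$$

This matrix is invertible, and its powers tend to $\Pi_{ij}$.

By Lemma 4.2, some product of pivots has spectral radius greater than one. Replace each factor by sufficiently many copies of its block, and then take $\epsilon$ small. The resulting pass $\Phi$ has an invertible derivative $D$ at $x^*$ with spectral radius greater than one.

If the bound in (b) held, differentiating it at $x^0=x^*$ would show that $PD^mv$ is bounded in $m$ for every $v$. But $D$ fixes $\ker P$, so an expanding eigenvector has $Pv\ne0$. The bound therefore fails.

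Finally, let $P$ have rank $J$, so that $Px^k\to y$ implies $x^k\to x^*$. We use a standard argument. By the center-stable manifold theorem [17, Theorem III.7], the points whose $\Phi$-orbits stay sufficiently near $x^*$ lie on a $C^1$ manifold of dimension less than $J$. The map $\Phi$ is real analytic on the positive orthant and $\det D\neq0$, so it is a local diffeomorphism off a closed null set. Preimages of null sets under $\Phi$ are therefore null. The points attracted to $x^*$ lie in the iterated preimages of the manifold, and so form a null set. ∎

The proof uses each equation many times in a pass. The next example shows that ordinary disjoint subsets can also be unstable.

*Three views.* Take the vertical, horizontal and diagonal line sums of a grid of size at least $4\times4$. Let each view be one block, and let $\alpha_{ni}=1$. For any two of the views $P$ is graphical, so Theorem 3.1 covers every choice of $\beta_{nj}\in(0,1]$.

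With all three views, consider the pixels

$$p_1,\dots,p_6=(1,2),\ (1,1),\ (3,1),\ (3,2),\ (4,3),\ (4,2).$$

Give $p_s$ the weight $\frac12$ in the view that contains the line $p_{s-1}p_s$, with indices mod $6$. Let all other weights be $\epsilon$. For $\epsilon=0$, the derivatives at any positive solution preserve the vectors supported on these six pixels. In the coordinates $u_s=(-1)^sv_{p_s}$ they perform the updates

$$u_s\leftarrow(1-\lambda_s)u_s+\lambda_su_{s-1}\quad(2\le s\le6),\qquad u_1\leftarrow(1-\lambda_1)u_1+\lambda_1(u_4+u_6),$$

with $0<\lambda_s\le\frac12$. The matrix of a pass is nonnegative and irreducible. Its row sums are at least one, and one of them is greater than one. Its spectral radius therefore exceeds one, and the instability persists for small $\epsilon>0$.

*The rank assumption.* The matrix

$$P=\begin{pmatrix}1&1&1&0\\1&2&0&1\end{pmatrix}$$

is not graphical, yet it satisfies (c). By Lemma 3.1 we need only consider (2.2). Every multiplier lies between the least and the greatest of $1,t_1,t_2$. Hence the pattern $t_1\le1\le t_2$, once present, is permanent. In that event $x_4^k$ is nondecreasing and bounded, so $t_2^k-1$ is summable over the steps at which row 2 is active. The increases of every coordinate are then summable, so $x^k$ converges and $t_2^k\to1$. Also $t_1^k\to1$, since otherwise $(Px^k)_1\to0$. The pattern $t_2\le1\le t_1$ is handled in the same way, using $x_3$.

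If neither pattern ever occurs, then $t_1$ and $t_2$ stay on one side of $1$, since the one farther from $1$ cannot cross it. Then $x^k$ is monotone. Its limit is a solution, for otherwise some $(Px^k)_i$ would tend to $0$ or $\infty$.

## V. Proof of the data-independent margin

We now prove Theorem 2.3. List each row once for every block that contains it, and replace $P_{ij}$ by $\delta_n\alpha_{ni}P_{ij}\gamma_j$, rescaling $x$ and $y$ accordingly. The blocks are then disjoint, and $\bar Q^k_{ij}=P_{ij}$ on active rows. Let $w_i^k=\log t_i^k$.

A single cross-entropy hardly registers the rows with small data, so we use one for each scale. Number the rows so that $y_1\ge\dots\ge y_I$. There are finitely many orderings, so the constants can be chosen to serve for all of them.

At *level* $m$, let $T=\{m,\dots,I\}$ and consider only the pixels that meet $T$. Use the homogeneity of the iteration in $(x,y)$ to make $y_m=1$. For $\bar y$ in the cone generated by the columns of $P_T$, let

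$$V(x)=\min\{KL(z,x):z\ge0,\ P_Tz=\bar y\}.$$

Let $\tilde x$ result from $x$ by a step of either algorithm that uses only the active rows in $T$. The inequality between the two means gives, as in [1],

$$KL(z,\tilde x)-KL(z,x)\le\sum_{i\in T}\big[(Qx)_i(t_i-1)-(Qz)_i\log t_i\big].\tag{5.1}$$

Since each multiplier is a mean of $1$ and the $t_i$ of rows meeting that pixel, we also have

$$\|\tilde x-x\|_\infty\le p^{-1}\max\{|(Px)_i-y_i|:i\in T\text{ active}\}.\tag{5.2}$$

*Lemma 5.1:* For each $\epsilon>0$ there is a $\kappa>0$, independent of $y$ and $x^0$, with the following property. If $\eta\le\kappa$, and $|w_i^k|\le\kappa$ for all $i<m$ and all large $k$, then $|w_m^k|\le\epsilon$ for all large $k$.

*Proof:* The vectors $\bar y$ of the cone with $\|\bar y\|_\infty\le1$ form a compact set. It suffices to find, for each of them, a $\kappa$ that works when $\|y_T-\bar y\|\le\kappa$. In this proof the constants may depend on $\bar y$.

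For large $k$ we have $x^{k+1}_j=\tilde x_j\exp\xi_j$, where $\tilde x$ uses only the rows in $T$ and $|\xi_j|\le\kappa$. As in (3.1), $\tilde x_j\le(1-s)x^k_j+s/p$, with $s\ge p/2$ at least once in each pass. For small $\kappa$ it follows that $x_j^k\le2/p$ for all large $k$.

Let $z$ attain $V(x^k)$, and put $u=(Px^k)_i$ for an active row $i\in T$. If $\bar y_i=0$, then $(Qz)_i=0$, and the $i$th term of (5.1) is at most $-u+C\kappa$. If $\bar y_i>0$, that term is at most

$$-KL(\bar y_i,u)+C\kappa(1+|\log u|)\le-\tfrac12KL(\bar y_i,u)+C\kappa$$

for small $\kappa$. In both cases it is at most $-c(u-\bar y_i)^2+C\kappa$. The factors $\exp\xi_j$ add at most $C\kappa$ to $KL(z,\cdot)$. Sum over a pass, using (5.2) to compare the residuals at different steps. This gives

$$V(x^{k+N})\le V(x^k)-c\|P_Tx^k-\bar y\|^2+C\kappa.\tag{5.3}$$

For bounded positive $x$, we have $V(x)\to0$ if and only if $P_Tx\to\bar y$. One direction follows from $KL(z,x)\ge c\|z-x\|^2$. For the other, pass to a subsequence along which $x\to\bar x$, and note that $V(x)\le KL(\bar x,x)\to0$.

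Given $a>0$, we can therefore take $\kappa$ so small that $V$ falls by a fixed amount in each pass that starts above $a$, and rises by at most $a$ in any pass. Then $V(x^k)\le2a$ for all large $k$. For small $a$ and $\kappa$, this puts $(Px^k)_m$ as close to $y_m=1$ as we wish. ∎

Given $\epsilon\in(0,1]$, put $\epsilon_I=\epsilon$ and $\epsilon_{m-1}=\min\{\epsilon_m,\kappa(\epsilon_m)\}$. Take $\eta\le\epsilon_0$. Applying the lemma for $m=1,\dots,I$ in turn gives

$$\eta\le\epsilon\quad\text{and}\quad|w_i^k|\le\epsilon\quad\text{for all }i\text{ and all large }k.\tag{5.4}$$

From now on $\bar y=y_T$, and the constants do not depend on $y$ or $\epsilon$ unless we say so. The next lemma adapts the sign argument used for weighted least squares in [18].

*Lemma 5.2:* If $z$ attains $V(x)$, then $\|x-z\|\le C\|P_Tx-y_T\|$.

*Proof:* Let $K$ be the closed cone of vectors whose nonzero coordinates have the same signs as the corresponding coordinates of $x-z$. If a nonzero $v\in K$ had $P_Tv=0$, then $z+sv$ would be feasible and would have smaller $KL(\cdot,x)$ for small $s>0$. So there is no such $v$, and $\|v\|\le C\|P_Tv\|$ on $K$. There are only finitely many such cones. ∎

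Take $k\ge k_0$, with $k_0$ in the range where (5.4) holds. At level $m$ we then have $x_j^k\le C$. Now let $\tilde x$ be the BI-SMART step for the active rows in $T$ with the exact weights $\bar Q^k$. The logarithms of the multipliers in (2.1) and (2.2) agree to first order in $w^k$. Hence, for both algorithms, $x_j^{k+1}=\tilde x_j\exp\xi^k_j$ with

$$\|\xi^k\|\le C\sum_{i<m\text{ active}}|w_i^k|+C\epsilon\sum_{i\text{ active}}|w_i^k|.\tag{5.5}$$

Let $d_k$ be the norm of the active part of $r_T^k$, and let $z$ attain $V(x^k)$. For the exact weights, each active term of (5.1) equals $-KL(y_i,(Px^k)_i)$, so their sum is at most $-cd_k^2$. Also

$$KL(z,x^{k+1})-KL(z,\tilde x)\le(\tilde x-z)^T\xi^k+C\|\xi^k\|^2.$$

By Lemma 5.2 and (5.2),

$$V(x^{k+1})\le V(x^k)-cd_k^2+C\|r_T^k\|\,\|\xi^k\|+C\|\xi^k\|^2.\tag{5.6}$$

In what follows, sums over $k$ run from $k_0$ to an arbitrary $k_1$. Each step moves $x^k$ by at most $C(d_k+\|\xi^k\|)$. Compare $r_i^k$ with its value when row $i$ was last active, or at time $k_0$ if that is later. This gives

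$$\sum_k\|r_T^k\|^2\le C\|r_T^{k_0}\|^2+C\sum_k\big(d_k^2+\|\xi^k\|^2\big).$$

Sum (5.6) and apply Young's inequality to the mixed term. With $R_m=V(x^{k_0})+\|r_T^{k_0}\|^2$, we get

$$\sum_kd_k^2\le CR_m+C\sum_k\|\xi^k\|^2.$$

Let $H_i$ be the sum of $(w_i^k)^2$ over the steps at which row $i$ is active, and let $H=\sum_iH_i$. These numbers are unaffected by the scaling at each level. Since $y_m=1$, we have $|w_m^k|\le Cd_k$ when row $m$ is active. So (5.5) yields

$$H_m\le C\Big(R_m+\sum_{i<m}H_i+\epsilon^2H\Big).$$

Induction on $m$ gives $H\le C_2(\sum_mR_m+\epsilon^2H)$. Choose $\epsilon$ with $C_2\epsilon^2\le\frac12$. This fixes $\eta$ independently of $y$ and $x^0$, and it gives $H\le2C_2\sum_mR_m$.

Let $k_1\to\infty$. Every row is active within $N$ steps, and each step is bounded by a multiple of its active $|w_i^k|$. With a constant that may now depend on $y$, it follows that

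$$\sum_{k\ge k_0}\|r^k\|^2\le C\sum_mR_m.\tag{5.7}$$

In particular $r^k\to0$.

Suppose that $y$ is nondegenerate. There is a $c>0$ such that, for all large $k_0$, the columns with $x_j^{k_0}\ge c$ span the range of $P$. Otherwise $y$ would lie in one of the finitely many smaller column spans. Changing these coordinates by $O(\|r^{k_0}\|)$ produces a solution, so $R_m\le C\|r^{k_0}\|^2$. By (5.7), every late tail of $\sum\|r^k\|^2$ is at most a fixed multiple of its first term. The tails therefore decay geometrically, and so do the steps $x^{k+1}-x^k$. This proves Theorem 2.3. ∎

The margin does depend on $P$. To see this, consider the ordered subset algorithms OSEM and OSSMART, which take $\alpha_{ni}=1$ and $\beta_{nj}=1/s_{nj}$.

*Proposition 5.1:* Let the rows of $P$ be linearly independent, and let there be $N\ge2$ disjoint blocks. For each $x^0$, OSEM and OSSMART have $Px^k\not\to y$ for almost every consistent $y$.

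*Proof:* Equality holds in (2.3). So each step is homogeneous of degree zero in $x^k$, and of degree one in the data of its block. Multiplying the data in $B_1$ by a positive factor therefore leaves the iterates at the end of each pass unchanged. Hence $Px^k\to y$ for at most one value of that factor. The data for which convergence holds form a Borel set, which by Fubini's theorem is null in $\mathbb R^I$. Since the rows are independent, $\mathbb R^I$ is the range of $P$. ∎

This extends the remark in [1] that OSEM fails in row-action form. For a nonsingular $2\times2$ matrix with entries close to one, and one row in each block, the ordered subset weights are as close as we like to admissible constant weights. No single margin can therefore serve all matrices.
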